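# Transcripts of Arbitrary Length in Time Series: Non-Degeneracy and the Exact Rate of Normal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transcripts between successive ordinal patterns lead to nonparametric tests for serial dependence. Weiß and Amigó proved a central limit theorem for the transcript frequencies with pattern length $m=3$, and found that the limiting covariance matrix has maximal rank under serial independence. We treat all lengths $m$, including lengths that grow with the number $n$ of transcripts. The rank is always maximal on the set of admissible transcripts, also for a class of dependent processes. Under independence, the nonzero eigenvalues of the standardized covariance matrix lie between a constant multiple of $m^{-9}$ and $m+1$. Using this, we show that the largest error of the normal approximation over all linear transcript statistics has the exact order $\min\{1,\sqrt{(m+1)!/n}\}$. For the mean Kendall distance, we obtain the asymptotic variance in closed form and asymptotic normality whenever $m=o(n)$. Its Pitman efficiency against Gaussian autoregression is $0.28$ for $m=3$ and tends to $9/\pi^2\approx0.91$ as $m$ grows.

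## 1 Introduction

Ordinal patterns (OPs) record how $m$ consecutive observations of a time series are ordered (Bandt & Pompe, 2002). If the process is independent and identically distributed (i.i.d.), their law does not depend on the continuous marginal distribution, so they yield distribution-free tests for serial dependence (Weiß, 2022). OPs are permutations, and the quotient of two of them is called a transcript (Monetti et al., 2009). The Cayley and Kendall distances between two OPs are functions of their transcript; see Amigó & Dale (2026) for a survey.

Weiß & Amigó (2026a) developed dependence tests from the transcripts of successive OPs with $m=3$, and they also used transcripts for process monitoring (Weiß & Amigó, 2026b). The tests rest on a central limit theorem (CLT) for the vector of transcript frequencies. For i.i.d. data, its covariance matrix is found by enumerating OPs of length up to 7, and it turns out to have rank 5. The convergence statement carries over to any fixed $m$. It does not tell whether the limit is degenerate, how accurate it is, or how large $m$ may be for a given sample.

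Degeneracy is a real concern. The frequencies of the OPs themselves satisfy $(m-1)!$ asymptotic linear constraints (Borga & Penaguiao, 2020). Janson (2015) characterizes degenerate sums of finitely dependent variables, and Hofer (2018) proves variance bounds and convergence rates for the count of a single fixed pattern. These results give no bound that is uniform over all linear combinations and all $m$. General Berry–Esseen inequalities such as that of Chen & Shao (2004) need such a bound as an input.

Here, we prove that the long-run variance of every function of the transcript is at least a constant times $m^{-9}$ times its marginal variance. From this, we derive our main result, Theorem 4.1: uniformly over all linear statistics, the error in the CLT has the exact order $\min\{1,\sqrt{(m+1)!/n}\}$. This is the order that the rarest transcript would cause even if the transcripts were independent. To our knowledge, neither the rank for general $m$ nor a bound uniform in $m$ has been established before.

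Section 2 fixes the notation and states the tools taken from the literature. Section 3 derives the marginal distribution of transcripts, the variance bound, and a fourth-moment bound. Section 4 contains the limit theorems, Section 5 computes the local power of the Kendall test, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Ordinal patterns, transcripts, and scores

Let $(X_t)_{t\in\mathbb Z}$ be a stationary real-valued process in which ties have probability zero, and let $m\ge2$. The OP $\pi_t\in S_m$ lists the positions of $(X_t,\ldots,X_{t+m-1})$ in ascending order of the values, so $\pi_t^{-1}$ is the rank vector of this window. We compose permutations from right to left. The transcript is
$$\tau_t=\pi_t^{-1}\pi_{t+1},$$
which is $\pi_{t+1}\circ\pi_t^{-1}$ in the notation of Weiß & Amigó (2026a). For $i=1,\ldots,m$, it maps the rank of $X_{t+i}$ in window $t+1$ to the rank of $X_{t+i-1}$ in window $t$. We also write $\tau_t=\tau(X_t,\ldots,X_{t+m})$. The Cayley distance $d_{\mathrm C,t}$ is $m$ minus the number of cycles of $\tau_t$, and the Kendall distance $d_{\mathrm K,t}$ is its number of inversions.

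Let $\mathcal T_m\subseteq S_m$ be the set of *admissible* transcripts, that is, of all values $\tau(x)$ for vectors $x\in\mathbb R^{m+1}$ with distinct entries. The vector $\boldsymbol p_\tau$ of marginal probabilities and the vector $\widehat{\boldsymbol p}_\tau$ of relative frequencies in $\tau_1,\ldots,\tau_n$ are indexed by $\mathcal T_m$. If $(\tau_t)$ is $\alpha$-mixing with summable coefficients, the CLT for bounded mixing sequences gives, for fixed $m$,
$$\sqrt n\,(\widehat{\boldsymbol p}_\tau-\boldsymbol p_\tau)\overset d\to \mathrm N(\boldsymbol 0,\boldsymbol\Sigma_\tau).\tag{1}$$
For $m=3$, this is Theorem 4.1 of Weiß & Amigó (2026a).

A *score* is a function $f:\mathcal T_m\to\mathbb R$. We put
$$F=f-Ef(\tau_1),\qquad F_t=F(\tau_t),\qquad L_n=\sum_{t=1}^nF_t,\qquad \sigma_f^2=f^\top\boldsymbol\Sigma_\tau f=\lim_{n\to\infty}\frac{EL_n^2}{n},$$
and $\|F\|_q=(E|F_1|^q)^{1/q}$. Throughout, $K$ denotes a positive **absolute** constant that may change from line to line. It never depends on $m$, $n$ or $f$.

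### 2.2 Three inequalities

Let $\Phi$ be the standard normal distribution function.

**(I1)** (Chen & Shao, 2004, Theorem 2.6.) If $\xi_1,\ldots,\xi_N$ are centered and $q$-dependent, and their sum has variance $s^2>0$, then
$$\sup_x\Big|P\Big(\sum_i\xi_i\le sx\Big)-\Phi(x)\Big|\le75(10q+1)^2s^{-3}\sum_iE|\xi_i|^3.$$

**(I2)** (Bourgain, 1991; see also Bobkov, 2001.) If $U$ is uniform on a convex body of any dimension and $Q$ is a polynomial of degree at most $d$, then $(EQ(U)^4)^{1/4}\le K_d\,E|Q(U)|$, where $K_d$ depends only on $d$.

**(I3)** (Hall & Heyde, 1980, Theorem 2.12.) Martingale differences $e_t$ with conditional variances $v_t$ satisfy $E(\sum e_t)^4\le K\{\sum Ee_t^4+E(\sum v_t)^2\}$.

We also use that $\sup_x|\Phi(x/r)-\Phi(x)|\le K|r-1|$ for $r\in[\frac12,2]$.

## 3 Distributional Properties of Transcripts of Length $m$

In this section, $(X_t)$ is i.i.d. Without loss of generality, it is uniform on $[0,1]$.

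### 3.1 Marginal Distribution

Let $\mathcal C_m$ be the set of $m$-cycles in $S_m$. For $z\in\mathbb R^m$ with distinct entries, let $c(z)\in\mathcal C_m$ map the rank of $z_{i+1}$ to the rank of $z_i$, with indices modulo $m$. Rank vectors correspond bijectively to pairs consisting of $c(z)$ and the rank of $z_1$. This encoding by marked cycles is used by Elizalde (2009).

For $a,b\in\{1,\ldots,m\}$, let $\gamma_{a,b}\in S_m$ map $a$ to $b$ and be increasing on the other points. It is a cycle on the $|a-b|+1$ integers from $a$ to $b$, and its inverse is $\gamma_{b,a}$.

**3.1.1 Proposition.** *Let $x\in\mathbb R^{m+1}$ have distinct entries. Let $c=c(x_1,\ldots,x_m)$, let $a$ be the rank of $x_1$ in the first window, and let $b$ be the rank of $x_{m+1}$ in the second. Then*
$$\tau(x)=c\,\gamma_{a,b}^{-1},\qquad c(x_2,\ldots,x_{m+1})=\gamma_{a,b}\,c\,\gamma_{a,b}^{-1}.\tag{2}$$
*For i.i.d. data, $c$ is uniform on $\mathcal C_m$ and independent of $(a,b)$, and*
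$$P(\tau_t=\rho)=\frac1{(m+1)!}\sum_{a,b=1}^m\big(1+\mathbb 1(a=b)\big)\,\mathbb 1(\rho\gamma_{a,b}\in\mathcal C_m).\tag{3}$$

**Proof:** The permutation $\gamma_{a,b}$ maps the ranks of $x_2,\ldots,x_m$ in the first window to their ranks in the second, and it maps $a$ to $b$. So the definitions give $\tau\gamma_{a,b}=c$ and $\gamma_{a,b}\tau=c(x_2,\ldots,x_{m+1})$, which is (2).

The pair $(c,a)$ is uniform. Given this pair, $x_{m+1}$ falls into each of the $m+1$ gaps of the first window with equal probability. The two gaps next to $x_1$ give $b=a$, and every other value of $b$ arises from exactly one gap. #

**3.1.2 Example.** For $m=3$, formula (3) returns the known vector $\frac1{24}(2,2,2,7,7,4)^\top$. For every $m$, all $m$-cycles are admissible, so $|\mathcal T_m|\ge(m-1)!$. The identity has probability $2/(m+1)!$ and arises exactly from monotone vectors.

If $\rho$ fixes $1$ and $m$, then $\rho\gamma_{a,b}\in\mathcal C_m$ forces $\gamma_{a,b}\in\mathcal C_m$, so $\rho$ must be even. Hence $\mathcal T_m\ne S_m$ for all $m\ge4$. For instance, $(1,3,2,4)$ is never a transcript. Pearson and entropy statistics must therefore be restricted to $\mathcal T_m$.

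### 3.2 Long-Run Variances

Fix a score $f$ and write $\sigma=\sigma_f$. We use the martingale decomposition of Gordin (1969). Let $\mathcal F_s$ be generated by $(X_t)_{t\le s}$, and put
$$e_t=\sum_{s=t}^{t+m}\big(E[F_s\mid\mathcal F_{t+m}]-E[F_s\mid\mathcal F_{t+m-1}]\big).\tag{4}$$
These are stationary martingale differences. For $1\le h\le m$, define
$$Y_h(x_1,\ldots,x_{m+1-h})=EF\big(\tau(x_1,\ldots,x_{m+1-h},X_1,\ldots,X_h)\big),\qquad G(x_1,\ldots,x_m)=\sum_{h=1}^mY_h(x_h,\ldots,x_m).$$
Then $e_t=e(X_t,\ldots,X_{t+m})$, where
$$e(x)=F(\tau(x))+G(x_2,\ldots,x_{m+1})-G(x_1,\ldots,x_m).\tag{5}$$
With $G_t=G(X_t,\ldots,X_{t+m-1})$, it follows that
$$L_n=\sum_{t=1}^ne_t+G_1-G_{n+1},\qquad EG_t=0,\qquad\sigma^2=Ee_1^2.\tag{6}$$

**3.2.1 Proposition.** *For all $m\ge2$ and all scores $f$,*
$$\frac{\|F\|_2^2}{Km^9}\ \le\ \sigma_f^2\ \le\ (m+1)\,\|F\|_2^2.$$

By (5), a small $\sigma$ means that $F$ is nearly a difference of successive values of $G$; compare Janson (2015) for the case $\sigma=0$. We show that an average of $G$ is then nearly a function of the cycle $c$, and that this function is nearly constant. The summation of errors along paths follows the comparison method of Diaconis & Saloff-Coste (1993).

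**Proof:** By stationarity, the $m+1$ summands in (4) have the same $L^2$-norms as the orthogonal martingale increments of $F_1$. Their squared norms thus add up to $\|F\|_2^2$, and the Cauchy–Schwarz inequality gives the upper bound. The lower bound takes four steps.

*Step 1: Two relations on rank vectors.* For $\omega\in S_{m+1}$, let $g(\omega)$ be the conditional mean of $G(X_1,\ldots,X_m)$ given that $(X_1,\ldots,X_{m+1})$ has rank vector $\omega$. Put $c(\omega)=c(\omega_1,\ldots,\omega_m)$ and
$$J\omega=(\omega_2,\ldots,\omega_{m+1},\omega_1),\qquad R\omega=(\omega_2,\ldots,\omega_m,\omega_1,\omega_{m+1}).$$
Conditioning (5) on $\omega$ gives, with $\varepsilon_1(\omega)=E[e_1\mid\omega]$,
$$F(\tau(\omega))=g(\omega)-g(J\omega)+\varepsilon_1(\omega),\qquad\sum_\omega\varepsilon_1(\omega)^2\le(m+1)!\,\sigma^2.\tag{7}$$

The points $X_2,\ldots,X_{m+1}$ cut $[0,1]$ into gaps. Let $I$ be the gap containing $X_1$, and draw $X'$ uniformly from $I$. Replacing $X_1$ by $X'$ preserves both the law and the rank vector of $(X_1,\ldots,X_{m+1})$. By (2), $\tau(X_1,\ldots,X_m,X')=c(\omega)$. Evaluating (5) at this vector and conditioning on $\omega$ gives
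$$F(c(\omega))=g(\omega)-g(R\omega)+\varepsilon_2(\omega),\tag{8}$$
where $\varepsilon_2(\omega)=E[e(X_1,\ldots,X_m,X')\mid\omega]$.

Let $A_\omega\subset[0,1]^{m+2}$ be the set on which $(x_1,\ldots,x_{m+1})$ has rank vector $\omega$ and $x'\in I$. These sets are disjoint, and the joint density on them is $1/|I|$. Integrating over $x_1$ and $x'$ first shows that $\int_{A_\omega}|I|^{-2}=1/m!$. By the Cauchy–Schwarz inequality,
$$\varepsilon_2(\omega)^2=\Big((m+1)!\int_{A_\omega}\frac{e}{|I|}\Big)^2\le(m+1)\,(m+1)!\int_{A_\omega}e^2.$$
Hence $\sum_\omega\varepsilon_2(\omega)^2\le(m+1)\,(m+1)!\,\sigma^2$.

*Step 2: Reduction to cycles.* Let $\|\cdot\|_{\mathcal C}$ be the $L^2$-norm for the uniform distribution on $\mathcal C_m$. The fiber $\Omega_c=\{\omega:c(\omega)=c\}$ has $N=m(m+1)$ elements. Define $W(c)\ge0$ by
$$W(c)^2=\sum_{\omega\in\Omega_c}\big(\varepsilon_1(\omega)^2+\varepsilon_2(\omega)^2\big).$$
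By Step 1, $\|W\|_{\mathcal C}^2\le m(m+1)(m+2)\sigma^2$. Since $R$ permutes $\Omega_c$, averaging (8) over the fiber gives $|F(c)|\le W(c)/\sqrt N$.

Join each $\omega\in\Omega_c$ to $R\omega$. If $|\omega_1-\omega_{m+1}|=1$, join it also to $J\omega$. In that case, (2) gives $J\omega\in\Omega_c$ and $\tau(\omega)=c$. The resulting graph on $\Omega_c$ is connected. Indeed, the elements with $\omega_{m+1}=j$ form one $R$-orbit. For $j\le m$, this orbit contains an element with $\omega_1=j+1$, which $J$ maps into the next orbit.

Summing (7) and (8) along a simple path shows that any two values of $g$ on $\Omega_c$ differ by at most
$$\sqrt N\,W(c)+N|F(c)|\le2\sqrt N\,W(c).$$
Let $\psi(c)$ be any one of these values, and write $\psi^\nu(c)=\psi(\nu c\nu^{-1})$ for $\nu\in S_m$. Every triple $(c,a,b)$ arises from some $\omega$. So (2) and (7) give, for each $\gamma=\gamma_{a,b}$,
$$|F(c\gamma^{-1})-\psi(c)+\psi^\gamma(c)|\le W(c)+2\sqrt N\big(W(c)+W(\gamma c\gamma^{-1})\big).$$
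Conjugation preserves $\|\cdot\|_{\mathcal C}$. Therefore,
$$\|F(\,\cdot\,\gamma^{-1})-\psi+\psi^\gamma\|_{\mathcal C}\le\delta:=Km^{5/2}\sigma\qquad\text{for every }\gamma=\gamma_{a,b}.\tag{9}$$
In particular, $\gamma=\mathrm{id}$ gives $\|F\|_{\mathcal C}\le\delta$.

It now suffices to find a constant $\psi_0$ with
$$\|\psi-\psi_0\|_{\mathcal C}\le Km^2\delta.\tag{10}$$
Then (9) gives $\|F(\,\cdot\,\gamma_{a,b}^{-1})\|_{\mathcal C}\le Km^{9/2}\sigma$ for all $a,b$, and averaging the squares over $(a,b)$ gives $\|F\|_2^2\le Km^9\sigma^2$ by Proposition 3.1.1. For $m=2$, (10) is trivial, so let $m\ge3$.

*Step 3: Even conjugations.* Let $\kappa_i=\gamma_{i+2,i}$ be the cycle $i\to i+1\to i+2\to i$. In cycle notation, with possibly empty words $P_1,P_2,P_3$,
$$c=(i\ P_1\ i{+}1\ P_2\ i{+}2\ P_3)\quad\Longrightarrow\quad c\kappa_i=(i\ P_2\ i{+}2\ P_1\ i{+}1\ P_3).\tag{11}$$
So $c\kappa_i\in\mathcal C_m$. If the three points occur in the opposite cyclic order, then likewise $c\kappa_i^{-1}\in\mathcal C_m$. Thus the two sets $B_\kappa=\{c:c\kappa^{-1}\in\mathcal C_m\}$ with $\kappa=\kappa_i^{\pm1}$ cover $\mathcal C_m$.

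By (9) and $\|F\|_{\mathcal C}\le\delta$, we have $\|(\psi-\psi^\kappa)\mathbb 1_{B_\kappa}\|_{\mathcal C}\le2\delta$. The set $B_\kappa$ is invariant under conjugation by $\kappa$, so the same bound holds for $(\psi-\psi^{\kappa^{-1}})\mathbb 1_{B_\kappa}$. Hence
$$\|\psi-\psi^\kappa\|_{\mathcal C}\le4\delta\qquad\text{for }\kappa=\kappa_i^{\pm1}.$$

Every even permutation $\nu$ is a product of at most $m^2$ such cycles. To see this, move the entries $m,m-1,\ldots,3$ to their places in turn, one position per step. The last two entries are then in place by parity. The triangle inequality gives $\|\psi-\psi^\nu\|_{\mathcal C}\le4m^2\delta$. The average $\bar\psi$ of $\psi^\nu$ over all even $\nu$ thus satisfies $\|\psi-\bar\psi\|_{\mathcal C}\le4m^2\delta$, and it is invariant under even conjugations.

If $m$ is even, each $m$-cycle commutes with an odd permutation, namely itself. Even conjugations then act transitively on $\mathcal C_m$, so $\bar\psi$ is constant and (10) follows.

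*Step 4: Odd $m$.* Now there are two orbits. So $\bar\psi=\psi_0+\beta\chi$, where $\chi=\pm1$ and $\chi^\nu=\operatorname{sgn}(\nu)\chi$. For the transpositions $s_j=\gamma_{j,j+1}$, (9) implies
$$\|F(\,\cdot\,s_j)-2\beta\chi\|_{\mathcal C}\le9m^2\delta.\tag{12}$$
Let $B$ be the set of cycles of the form (11) with $i=1$ and with $P_1,P_2$ of even length. Its proportion in $\mathcal C_m$ is
$$\frac12\binom{(m+1)/2}{2}\Big/\binom{m-1}2=\frac{m+1}{8(m-2)}\ge\frac18.$$
For $c\in B$, the cycle $c'=c\kappa_1$ arises from $c$ by exchanging two adjacent blocks of odd length, so $\chi(c')=-\chi(c)$. On the other hand, $\kappa_1=s_1s_2$ gives $cs_1=c's_2$. The map $c\mapsto c'$ is injective. Applying (12) with $j=1$ at $c$ and with $j=2$ at $c'$ therefore yields $4|\beta|/\sqrt8\le18m^2\delta$. This proves (10). #

### 3.3 Fourth Moments

Inserting Proposition 3.2.1 directly into (I1) loses a power of $m$. The next result avoids this loss. Put $v_t=E[e_t^2\mid\mathcal F_{t+m-1}]$.

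**3.3.1 Proposition.** *For all $m\ge2$ and all scores $f$,*
$$Ee_1^4\le K\,(m+1)!\,\sigma_f^4,\qquad Ev_1^2\le K\,m!\,\sigma_f^4.$$

**Proof:** If $\eta$ is uniform on $S_k$ and $Z\ge0$, then
$$E\big(E[Z\mid\eta]\big)^2\le k!\,(EZ)^2,\tag{13}$$
because a sum of squares of nonnegative numbers is at most the square of their sum.

We first bound $Y_h$. Let $k=m+1-h$. Let $\eta$ be the rank vector of $(X_1,\ldots,X_k)$, and let $D_0,\ldots,D_k$ be the lengths of its gaps. Suppose that $\omega\in S_{m+1}$ extends $\eta$ by placing $n_i$ of the remaining $h$ points into gap $i$. Its conditional probability given $X_1,\ldots,X_k$ is $Q_\omega=\prod_iD_i^{n_i}/n_i!$. Hence, on the simplex belonging to $\eta$, the function $Y_h=\sum_\omega F(\tau(\omega))Q_\omega$ is a polynomial of degree at most $h$.

Dirichlet's integral and $(4j)!\le256^j(j!)^4$ give
$$E[Q_\omega^4\mid\eta]=\frac{k!}{(k+4h)!}\prod_i\frac{(4n_i)!}{(n_i!)^4}\le256^h\Big(\frac{k!}{(k+h)!}\Big)^4=256^hP(\omega\mid\eta)^4.$$
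By Minkowski's inequality, $E[Y_h^4\mid\eta]\le256^h(E[|F_1|\mid\eta])^4\le256^h(E[F_1^2\mid\eta])^2$. With (13), we obtain
$$EY_h^4\le256^h\,(m+1-h)!\;\|F\|_2^4.\tag{14}$$

Write $e=e'+e''$, where $e''$ collects the terms $Y_h$ with $h\ge23$ in (5). For $m\le22$, we have $e''=0$. For $23\le h\le m$, we have $256^h(m+1-h)!\le K(m-22)!$, since a product of factors $256/j$ over distinct positive integers $j$ is at most $256^{256}/256!$. There are at most $2m$ terms in $e''$. So (14) and Proposition 3.2.1 give
$$E(e'')^4\le Km^4\,(m-22)!\;m^{18}\sigma^4\le K\,m!\,\sigma^4.\tag{15}$$

On the simplex belonging to a rank vector $\omega\in S_{m+1}$, the function $e'$ is a polynomial of degree at most 22. By (I2), then $(e')^2\le2e^2+2(e'')^2$ and Jensen's inequality,
$$E[(e')^4\mid\omega]\le K\big(E[(e')^2\mid\omega]\big)^2\le K\big(E[e^2\mid\omega]\big)^2+KE[(e'')^4\mid\omega].$$
Taking expectations and using (13) and (15) proves the first assertion.

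Next, let $v'(x)=\int_0^1e'(x,y)^2\,dy$ for $x\in[0,1]^m$, and define $v''$ from $e''$ in the same way. On the simplex belonging to $\eta\in S_m$, the function $v'$ is a polynomial of degree at most 45. As before,
$$E[(v')^2\mid\eta]\le K\big(E[(e')^2\mid\eta]\big)^2\le K\big(E[e^2\mid\eta]\big)^2+KE[(e'')^4\mid\eta].$$
Now (13) applies with $k=m$ and gives $E(v')^2\le K\,m!\,\sigma^4$. Since $v_1\le2v'+2v''$ and $E(v'')^2\le E(e'')^4$, the second assertion follows. #

## 4 Asymptotics of Transcript Statistics

For a non-constant score $f$, let
$$\mathcal E_n(f)=\sup_x\Big|P\Big(\sqrt n\,f^\top(\widehat{\boldsymbol p}_\tau-\boldsymbol p_\tau)\le\sigma_fx\Big)-\Phi(x)\Big|,$$
and let $\mathcal E_{m,n}$ be the supremum over all such $f$. Equivalently, $\mathcal E_{m,n}$ is the largest difference between the probabilities that the two sides of (1) assign to a half-space.

**4.1 Theorem.** *There is an absolute constant $K$ such that the following holds for every continuously distributed i.i.d. process, all $m\ge2$ and all $n\ge1$.*

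*(a) The matrix $\boldsymbol\Sigma_\tau$ has rank $|\mathcal T_m|-1$. All nonzero eigenvalues of $\boldsymbol\Sigma_\tau\operatorname{diag}(\boldsymbol p_\tau)^{-1}$ lie in $[K^{-1}m^{-9},\,m+1]$.*

*(b) The error of the normal approximation satisfies*
$$\frac1K\min\Big\{1,\sqrt{\frac{(m+1)!}{n}}\Big\}\ \le\ \mathcal E_{m,n}\ \le\ K\min\Big\{1,\sqrt{\frac{(m+1)!}{n}}\Big\}.$$
*In particular, for any sequence $m=m(n)$, we have $\mathcal E_{m,n}\to0$ if and only if $(m+1)!=o(n)$.*

**Proof:** (a) Let $\mathbf D=\operatorname{diag}(\boldsymbol p_\tau)$. The matrix in question is similar to $\mathbf D^{-1/2}\boldsymbol\Sigma_\tau\mathbf D^{-1/2}$, whose quadratic form at $\mathbf D^{1/2}f$ equals $\sigma_f^2$. Constant scores give a null vector. Its orthogonal complement corresponds to centered scores, for which $|\mathbf D^{1/2}f|^2=\|F\|_2^2$. So (a) follows from Proposition 3.2.1.

(b) Put $\theta=\sqrt{(m+1)!/n}$. For the upper bound, we may assume that $\theta$ is below a small absolute constant, so that $n\ge(m+1)!$. Scale $f$ such that $\sigma_f=1$.

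By Proposition 3.2.1, $\|G_1\|_2\le m\|F\|_2\le Km^{11/2}$. Every admissible transcript has probability at least $1/(m+1)!$, so also $\|G_1\|_\infty\le m\sqrt{(m+1)!}\,\|F\|_2$. Since $m^{17}\le K(m+1)!\le Kn$, we get
$$\|G_1\|_2\le K\sqrt{(m+1)!},\qquad E|G_1|^3\le Km^{33/2}\sqrt{(m+1)!}\le Kn\sqrt{(m+1)!}.\tag{16}$$
By (6) and (16), $r=\|L_n\|_2/\sqrt n$ satisfies $|r-1|\le K\theta$. In particular, $r\in[\frac12,2]$.

Cut $\{1,\ldots,n\}$ into intervals with lengths between $m$ and $2m$. Let $M_j$ be the sum of the $e_t$ over the $j$th interval. Then $EM_j^2\le2m$, and (I3) with Proposition 3.3.1 gives
$$EM_j^4\le K\big(m\,(m+1)!+m^2\,m!\big)\le Km\,(m+1)!.$$
Hence $E|M_j|^3\le(EM_j^2\,EM_j^4)^{1/2}\le Km\sqrt{(m+1)!}$.

Add $G_1$ to the first block and $-G_{n+1}$ to the last. The resulting variables are centered, 1-dependent, and sum to $L_n$. There are at most $n/m$ of them, so by (16) their third absolute moments add up to at most $Kn\sqrt{(m+1)!}$. By (I1), the distribution function of $L_n/(r\sqrt n)$ is within $K\theta$ of $\Phi$. Removing the factor $r$ costs another $K\theta$. This proves the upper bound.

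For the lower bound, let $f$ be the indicator of the identity, which has probability $p=2/(m+1)!$. For $1\le h\le m$, the event $\tau_{1+h}=\mathrm{id}$ requires $X_{m+2},\ldots,X_{m+1+h}$ to be monotone. So $P(\tau_1=\tau_{1+h}=\mathrm{id})\le2p/h!$, and
$$\sigma_f^2\le p+4p\sum_{h\ge1}\frac1{h!}\le8p.$$
The standardized count thus lives on a lattice of span $1/(\sigma_f\sqrt n)\ge\theta/4$. Its distribution function is constant on an interval of that length containing $0$. On this interval, $\Phi$ increases by at least $\min\{1,\theta\}/K$, and $\mathcal E_n(f)$ is at least half of this increase. #

For fixed $m$, part (a) shows that the Pearson and entropy statistics of Weiß & Amigó (2026a), restricted to $\mathcal T_m$, have a limit $\sum_i\lambda_i\chi^2_{1;i}$ with exactly $|\mathcal T_m|-1$ positive weights. The rank statement also extends to dependent processes.

**4.2 Theorem.** *Let $(X_t)$ be stationary and $\alpha$-mixing with $\sum_i\alpha_i<\infty$, and let ties have probability zero. Suppose that, for every $k$, the conditional distribution of $(X_1,\ldots,X_k)$ given all other $X_t$ almost surely gives positive mass to every nonempty open subset of $\mathbb R^k$. Then, for every $m\ge2$, the matrix $\boldsymbol\Sigma_\tau$ in (1) has rank $|\mathcal T_m|-1$.*

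The positivity condition holds for every stationary Markov chain with an everywhere positive transition density. The theorem covers, for example, Gaussian AR(1) processes.

**Proof:** Let $f$ be non-constant. We must show $\sigma_f^2>0$. By (4) and Proposition 3.2.1, there are two tie-free configurations $x,x'$ of $(X_{-m},\ldots,X_m)$ that differ only in $X_0$ and give different values of $\sum_{t=-m}^0f(\tau_t)$. Otherwise, $e_{-m}$ would vanish in the i.i.d. case.

Let $H=\sum_{t=-2m}^mF_t$, which collects all terms involving $X_{-m},\ldots,X_m$. Given $(X_t)_{|t|>m}$, perturb $x$ and $x'$ slightly to avoid ties with the outside values entering $H$, keeping them equal off coordinate $0$. Then $H$ takes two different constant values on small open boxes around $x$ and $x'$. By assumption,
$$Z_\infty=H-E[H\mid X_t,\ |t|>m]$$
therefore has $EZ_\infty^2>0$. For $r\ge2m$, put $Z_r=H-E[H\mid X_t,\ m<|t|\le r]$. These variables are uniformly bounded, and $Z_r\to Z_\infty$ in $L^2$ by martingale convergence.

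We split $\sum_{t\in\mathbb Z}\operatorname{Cov}(F_t,Z_r)$ according to the position of $\{t,\ldots,t+m\}$.

- The sets meeting $[-m,m]$ contribute $E[HZ_r]=EZ_r^2$ in total.
- The other sets contained in $[-r,r]$ contribute zero.
- For each $j\ge1$, two sets reach exactly $j$ steps beyond $[-r,r]$. Up to a factor independent of $j$ and $r$, their covariances are at most $\alpha_{\max\{j-m,0\}}$ by the mixing inequality. Up to such a factor, they are also at most $\|Z_r-Z_\infty\|_2$, because these $F_t$ are uncorrelated with $Z_\infty$.

By dominated convergence, the sum tends to $EZ_\infty^2>0$. So for some $r$, the sequence $(F_t)$ has positive long-run covariance with the sequence of shifts of $Z_r$. The latter has finite long-run variance, since it is bounded with summable mixing coefficients. The Cauchy–Schwarz inequality gives $\sigma_f^2>0$. #

We return to the i.i.d. case. The factorial threshold in Theorem 4.1(b) is caused by scores that concentrate on rare transcripts. Other scores allow much longer patterns.

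**4.3 Corollary.** *If $(X_t)$ is i.i.d. and $f$ is non-constant, then*
$$\mathcal E_n(f)\ \le\ K\,\frac{m^2\|F\|_3^3}{\sigma_f^3\sqrt n}\ \le\ K\,\frac{m^{31/2}}{\sqrt n}\,\frac{\|F\|_3^3}{\|F\|_2^3}.$$
*For the Cayley distance, $\mathcal E_n(d_{\mathrm C})\le Km^{33/2}/\sqrt n$.*

**Proof:** Let $\vartheta=m^2\|F\|_3^3/(\sigma_f^3\sqrt n)$, which we may assume to be small. By $m$-dependence, $|EL_n^2-n\sigma_f^2|\le m(m+1)\|F\|_2^2$. As $\sigma_f^2\le(m+1)\|F\|_2^2$, this is at most $K\vartheta^2n\sigma_f^2$. So (I1) with $q=m$ gives the first inequality, and Proposition 3.2.1 gives the second.

By (2), the parity of $d_{\mathrm C,t}$ is that of $m-1+|a-b|$. The probability that $a-b$ is odd equals $2\lfloor m^2/4\rfloor/(m(m+1))\in[\frac13,\frac12]$. One parity class has distance at least $\frac12$ from the mean, so $\|F\|_2^2\ge\frac1{12}$. Since $|F|\le m$, we get $\|F\|_3^3/\|F\|_2^3\le Km$. #

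For the Kendall distance, the limit is fully explicit.

**4.4 Proposition.** *If $(X_t)$ is i.i.d. and $m\ge3$, then $(d_{\mathrm K,t})$ has mean and long-run variance*
$$\mu_{\mathrm K}=\frac{(m-1)(3m+2)}{12},\qquad\sigma_{d_{\mathrm K}}^2=\frac{(m-1)(30m^3-40m^2-19m+138)}{1080}.$$
*Moreover, $\mathcal E_n(d_{\mathrm K})\le K\sqrt{m/n}$.*

For $m=3$, these are the values $\frac{11}6$ and $\frac{59}{60}$ of Weiß & Amigó (2026a).

**Proof:** Let $s_{ij}=\operatorname{sgn}(X_j-X_i)$, $\xi_{i,d}=s_{i,i+d}\,s_{i+1,i+d+1}$, and $w_d=\max\{m-d,0\}$. Then
$$d_{\mathrm K,t}=\frac12\sum_{d=1}^{m-1}\ \sum_{i=t}^{t+m-1-d}(1-\xi_{i,d}).\tag{17}$$
We have $E\xi_{i,1}=-\frac13$ and $E\xi_{i,d}=0$ for $d\ge2$, which gives the mean. Shifting a summand in time does not change a long-run variance. So $4\sigma^2_{d_{\mathrm K}}$ is the long-run variance of $\sum_dw_d\xi_{t,d}$.

With $V_i=2X_i-1$, the Hoeffding decomposition is $s_{ij}=V_j-V_i+r_{ij}$. Here $r_{ij}$ has conditional mean zero given either variable, and $EV_i^2=Er_{ij}^2=\frac13$. For $d\ge2$, expanding the product and shifting its terms turns $\xi_{0,d}$ into
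$$2V_0V_1-V_0V_{d-1}-V_0V_{d+1}+r_{0d}\,(V_{d+1}+V_{d-1}-V_1-V_{-1})+r_{0d}\,r_{1,d+1}.$$
For $d=2$, the terms $r_{0d}V_{d-1}$ and $r_{0d}V_1$ cancel. After weighting by $w_d$ and summing over $d\ge2$, the coefficient $a_j$ of $V_0V_j$ is
$$a_1=(m-2)^2,\qquad a_2=3-m,\qquad a_j=-2(m-j)\ \ (3\le j<m),\qquad a_m=-1.$$

Each product above has variance $\frac19$, and products with different index sets are orthogonal. Up to shifts, the only distinct products sharing an index set are the pairs $(r_{0d}V_{d+1},\,r_{0,d+1}V_d)$ and $(r_{0d}V_{-1},\,r_{-1,d}V_0)$ with $d\ge2$. Both pairs have covariance $\frac1{45}$, because $E[r_{01}V_1\mid X_0]=(1-3V_0^2)/6$.

The sequence $(\xi_{t,1})$ has long-run variance $\frac{32}{45}$, four times that of the classical turning-point count. Direct integration shows that the only nonzero covariances of $\xi_{0,1}$ with shifts of the above products are
$$E[\xi_{0,1}V_0V_1]=E[\xi_{0,1}V_1V_2]=\tfrac1{15},\qquad E[\xi_{0,1}V_0V_2]=-\tfrac2{15}.$$
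Altogether,
$$4\sigma^2_{d_{\mathrm K}}=\frac{32}{45}w_1^2+\frac4{15}w_1(a_1-a_2)+\frac19\Big(\sum_ja_j^2+3w_2^2+5\sum_{d\ge3}w_d^2\Big)+\frac4{45}\sum_{d\ge2}w_dw_{d+1}.$$
With $k=m-2$, the right side equals $(30k^4+170k^3+321k^2+361k+180)/270$. This is the stated formula.

Changing one observation changes (17) by at most $2m$. The bounded-differences inequality therefore gives $\|F\|_3\le Km^{3/2}$. As $\sigma_{d_{\mathrm K}}\ge m^2/K$, the rate follows from the first inequality in Corollary 4.3. #

The last two bounds also give $\sigma^2_{d_{\mathrm K}}/\|F\|_2^2\ge m/K$. So the upper eigenvalue bound in Theorem 4.1(a) has the right order.

## 5 Power Investigations

Longer patterns can improve the power considerably. We quantify this by the Pitman efficiency relative to the test based on the lag-1 sample autocorrelation.

**5.1 Proposition.** *Fix $m\ge3$. Against the stationary Gaussian alternatives $X_t=\phi X_{t-1}+\epsilon_t$ with $\phi=u/\sqrt n$, the test based on the mean Kendall distance has efficiency*
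$$\mathrm{eff}(m)=\frac1{\pi^2\sigma_{d_{\mathrm K}}^2}\Big(\frac{m-1}{\sqrt3}+\frac{(m-2)^2}2\Big)^2.$$

**Proof:** Take $\epsilon_t\sim\mathrm N(0,1)$. Under the null, the log-likelihood ratio is $un^{-1/2}\sum_tX_tX_{t+1}-u^2/2+o_P(1)$. By Le Cam's third lemma, the limit of $\sqrt n(\overline{d_{\mathrm K}}-\mu_{\mathrm K})$ is shifted by
$$u\sum_t\operatorname{Cov}(d_{\mathrm K,1},X_tX_{t+1})=u\,\mu'(0),\qquad\text{where }\mu(\phi)=E_\phi\,d_{\mathrm K,1}.$$
The standardized sample autocorrelation is shifted by $u$, so $\mathrm{eff}(m)=\mu'(0)^2/\sigma^2_{d_{\mathrm K}}$. The arcsine formula for Gaussian signs gives
$$E_\phi\,\xi_{0,d}=\frac2\pi\arcsin\frac{2\phi-\phi^{d-1}-\phi^{d+1}}{2-2\phi^d}.$$
Its derivative at zero is $2/(\pi\sqrt3)$ for $d=1$, $1/\pi$ for $d=2$, and $2/\pi$ for $d\ge3$. Inserting these values into (17) completes the proof. #

**Table 1.** Null mean, long-run variance and efficiency of the mean Kendall distance.

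| $m$ | 3 | 4 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|
| $\mu_{\mathrm K}$ | 1.833 | 3.500 | 5.667 | 24.00 | 98.17 | 620.7 |
| $\sigma^2_{d_{\mathrm K}}$ | 0.983 | 3.728 | 10.34 | 216.2 | 3936 | 165565 |
| $\mathrm{eff}(m)$ | 0.28 | 0.38 | 0.45 | 0.65 | 0.77 | 0.85 |

For the same local power, the test with $m=10$ thus needs less than half as many observations as the test with $m=3$. As $m\to\infty$, the efficiency tends to $9/\pi^2$. This is the efficiency of the serial Kendall coefficient computed from the whole sample, which was studied by Ferguson, Genest & Hallin (2000).

## 6 Conclusions

We extended the CLT of Weiß & Amigó (2026a) from $m=3$ to a quantitative theorem for all pattern lengths. The limit is non-degenerate on the admissible transcripts, for i.i.d. data and for the dependent processes of Theorem 4.2. Under independence, the normal approximation holds uniformly over all linear statistics exactly when $(m+1)!=o(n)$, and its error is determined up to absolute constants. The Kendall test can be used with explicit critical values for every $m=o(n)$.

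Several questions remain open. Our absolute constants are too large to serve as numerical error bounds, and we do not claim that the exponent 9 or the exponents in Corollary 4.3 are optimal. We have not determined the range of $m$ in which the quadratic-form approximation of the Pearson statistic is valid. Larger coupling delays and convergence rates for dependent processes are further topics for future work.
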